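# Denoising Permuted Unimodal Matrices using Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time algorithms for statistical seriation, the problem of estimating a noisy matrix in $[0,1]^{n\times m}$ whose columns are unimodal after an unknown permutation of the rows. The algorithms measure how similarly two rows, or two columns, behave on the rest of the matrix, and pool those that agree. We first show that counting matching columns at $O(\log\log n)$ resolutions gives squared error $mn^{1/3}+n\sqrt m$, up to logarithmic factors. We then show that a boosting scheme driven by similarities between residual columns gives error $n+m\sqrt n$. Together, these bounds improve on the guarantee of singular value thresholding by a polynomial factor whenever $m=n^\alpha$ with $\alpha\ne1$. They are minimax optimal for $\alpha\le1/2$ and for $\alpha\ge4/3$. Finally, for all remaining $\alpha$, their exponent cannot be improved in polynomial time unless the planted clique conjecture fails.

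## 1. Introduction

We consider $n$ items described by $m$ noisy features. The items lie along an unknown order, and each feature first rises and then falls along this order. The model comes from sequence dating in archaeology, where a style of artifact appears, becomes common and disappears [Kendall, 1969]. Its binary version is the consecutive ones problem, which has an exact spectral solution in the absence of noise [Atkins et al., 1998]. Flammarion et al. [2019] introduced the noisy version under the name *statistical seriation*. They showed that the minimax risk in squared Frobenius norm is $n+mn^{1/3}$, up to logarithmic factors. Their estimator searches over all permutations. They gave an efficient procedure for monotone columns only, and left open what can be achieved efficiently for unimodal ones.

Later algorithmic work has relied on stronger shape constraints. For monotone models, a series of results [Chatterjee, 2015; Shah et al., 2017; Mao et al., 2020; Liu and Moitra, 2020] led to the algorithm of Pilliat et al. [2023], which attains the minimax rate when all columns are nondecreasing. Carpentier and Verzelen [2025] survey this work. The fastest rates there are obtained by deciding that one row lies above another, and such comparisons do not locate the rows of a unimodal matrix. Other authors study square symmetric matrices with Toeplitz or Robinson structure [Cai and Ma, 2023; Berenfeld et al., 2024; Issartel et al., 2024]. For these, Berenfeld et al. [2024] and Even et al. [2025] prove low-degree lower bounds, and the latter list rectangular seriation among the problems where a computational gap remains conjectural. For general unimodal columns, the best efficient guarantee we know of comes from singular value thresholding. The signal is within squared distance $O(nm/k)$ of a matrix of rank $k$, so the usual analysis gives risk $\max(m\sqrt n,n\sqrt m)$.

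Our starting point is the SerialRank algorithm of Fogel et al. [2014]. Instead of scoring items, SerialRank counts the references on which two items obtain matching comparisons, and reads proximity in the hidden order from this count. The count does not depend on whether a column is rising or falling, which makes it suitable for unimodal data. Two difficulties arise. The similarity need not be a Robinson matrix in any order (take the rows $0,e_1,e_2,e_3$ in $\mathbb R^3$), so the guarantees for sorting its Fiedler vector do not apply. It is also too noisy to be computed only once. We therefore use similarities to form groups, and recompute them after each grouping.

Our main result replaces the maximum in the spectral bound by a minimum. We reach, in polynomial time and up to logarithmic factors, the risk
$$
\psi(n,m)=n+mn^{1/3}+\min(m\sqrt n,\;n\sqrt m).
$$

| Regime | Minimax risk | Singular value thresholding | This paper |
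|---|---|---|---|
| $m\le n^{1/2}$ | $n$ | $n\sqrt m$ | $n$ |
| $n^{1/2}\le m\le n$ | $n+mn^{1/3}$ | $n\sqrt m$ | $m\sqrt n$ |
| $n\le m\le n^{4/3}$ | $mn^{1/3}$ | $m\sqrt n$ | $n\sqrt m$ |
| $n^{4/3}\le m$ | $mn^{1/3}$ | $m\sqrt n$ | $mn^{1/3}$ |

The two algorithms behind this bound are our main contribution. A short reduction from planted clique, built from standard tools, shows that the exponents in the two middle rows are the best possible in polynomial time.

Section 2 defines the model and states the results. Section 3 treats wide matrices using similarities between rows, and Section 4 treats tall matrices using similarities between columns. Section 5 proves the lower bounds. Auxiliary facts are collected in the Appendix.

## 2. Seriation, Similarities & Denoising

### 2.1. The Statistical Seriation Problem

**Definition 2.1.** A vector $f$ is *unimodal* if $f_i\ge\min(f_a,f_b)$ whenever $a\le i\le b$. We write $\mathcal U$ for the set of matrices in $[0,1]^{n\times m}$ whose columns are all unimodal after a common permutation of the rows.

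We estimate $M\in\mathcal U$, with $n,m\ge2$, in either of two models.

- **Gaussian model.** We observe $M+Z$, where $Z$ has independent $N(0,1)$ entries.
- **Sampling model.** Each entry is observed an independent Poisson(1) number of times. The observations are independent. Those of entry $(i,j)$ have a common law with mean $M_{ij}$ and 1-sub-Gaussian error. This model is used by Pilliat et al. [2023] and covers binary data.

**Notations.** We set $L=\log_2(2nm)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while $C_0,C_1,\dots$ are fixed and sufficiently large. The rows of $M$ are $x_1,\dots,x_n$. In the analysis we index them in an order making the columns unimodal. The algorithms do not use this order. For a matrix $X$, we write $X_j$ for its $j$th column and $X[S]$ for its restriction to the rows in $S$. The parts of a partition of the rows are called *cells*. "W.h.p." means with probability at least $1-C(nm)^{-10}$, conditionally on the data used earlier. Running times count real arithmetic operations and singular value decompositions.

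### 2.2. Results

**Theorem 2.2.** *In both models, there is a randomized polynomial-time estimator such that*
$$
\sup_{M\in\mathcal U}\mathbf E\|\hat M-M\|_F^2\le CL^C\,\psi(n,m).
$$

This follows from Theorem 3.3 when $m\ge n$, and from Theorem 4.1 when $m<n$. The converse is proved in Section 5.

**Theorem 2.3.** *In the Gaussian model, every estimator has worst-case risk at least $c(n+mn^{1/3})$. Moreover, fix a rational $\alpha>0$ and let $m=\lceil n^\alpha\rceil$. Under the planted clique conjecture, no randomized polynomial-time estimator has worst-case risk $O(n^{-\epsilon}\psi(n,m))$, for any $\epsilon>0$.*

Under this conjecture, a polynomial gap between statistical and computational rates thus exists exactly when $1/2<\alpha<4/3$.

**Limitations.** Like singular value thresholding, our estimators return a matrix that need not belong to $\mathcal U$. They do not return a permutation. The power of $L$ in Section 4 is in the hundreds, so the result concerns exponents and makes no claim about practical performance. The proofs also use the following splitting property, and do not cover a single observation per entry with arbitrary sub-Gaussian noise.

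**Lemma 2.4.** *In both models, for any integer $q\ge1$, one can produce $q$ independent and identically distributed matrices of the form $M+Z$, where $Z$ has independent, centered, $\sigma$-sub-Gaussian entries and $\sigma=Cq$.*

The proof is in the Appendix. We call these matrices *copies*. Each algorithm uses $L^{O(1)}$ copies, and this number does not depend on $\sigma$, so $1\le\sigma\le CL^C$. Each algorithm also relies on $L^{O(1)}$ events that hold w.h.p. We clip the output to $[0,1]$, so their failure adds $O(1)$ to the risk.

### 2.3. Similarities at a Given Resolution

For a vector or matrix $X$ and a resolution $\tau>0$, define
$$
|X|_\tau^2=\sum_{\text{entries }x\text{ of }X}\min(x^2,\tau^2).
$$
The quantity $|\cdot|_\tau$ satisfies the triangle inequality and is nondecreasing in $\tau$. For sign vectors $x,y$ of length $m$, the number $m-|x-y|_1^2$ is the matching similarity of Fogel et al. [2014]. In general, $|x-y|_\tau^2/\tau^2$ is a soft count of the columns on which $x$ and $y$ differ by $\tau$ or more.

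Rows that are close in the hidden order are similar on average. For an interval $I$ of rows, let $v(I)=\sum_j(\max_{i\in I}M_{ij}-\min_{i\in I}M_{ij})$. For $i,i'\in I$,
$$
\|x_i-x_{i'}\|^2\le v(I),\qquad |x_i-x_{i'}|_\tau^2\le\tau\,v(I).\tag{1}
$$
Every column has total variation at most 2, so any partition of the rows into intervals satisfies
$$
\sum_I v(I)\le2m.\tag{2}
$$

## 3. Wide Matrices

Averaging $w$ rows reduces the noise enough to count matches at resolution about $w^{-1/2}$. We will see that this resolution suffices to form groups of $n^{1/3}\sqrt w$ rows. Accordingly, set
$$
w_0=1,\qquad w_{t+1}=n^{1/3}\sqrt{w_t},\qquad \kappa=C_0\sigma\sqrt L,\qquad\tau_t=\kappa/\sqrt{w_t}.
$$
Let $T$ be the first index with $w_{T+1}<3w_T$. Since $w_t=n^{\frac23(1-2^{-t})}$, we have $T\le\lceil\log_2\log_2n\rceil$ and $w_T>n^{2/3}/9$. Each level will multiply the error by a constant, so it is essential that $T$ is this small.

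We build nested partitions $\mathcal P_0,\dots,\mathcal P_T$, where the cells of $\mathcal P_t$ have sizes in $[w_t,3w_t)$. Let $\Pi_t$ be the orthogonal projection that averages rows within cells of $\mathcal P_t$. Let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$.

> **Algorithm 1.** Let $\mathcal P_0$ consist of singletons. For $t=0,\dots,T-1$:
>
> 1. Take fresh copies $Y',Y''$ and set $A'=\Pi_tY'$, $A''=\Pi_tY''$. With $\varepsilon=C_1\tau_t^2\sqrt{mL}$, compute
> $$D(i,i')=2\varepsilon+\sum_j[A'_{ij}-A'_{i'j}]_{\tau_t}\,[A''_{ij}-A''_{i'j}]_{\tau_t}.$$
> 2. Let $r(i)$ be the $\lceil w_{t+1}\rceil$th smallest entry of $D(i,\cdot)$. Scan the rows by increasing $r$. Make $i$ a *leader* if $D(i,\ell)>256\,r(i)$ for every earlier leader $\ell$.
> 3. Assign each row $i$ to the leader $\ell(i)$ minimizing $D(i,\cdot)$, with ties broken in a fixed order.
> 4. Merge the cells assigned to each leader into cells with sizes in $[w_{t+1},3w_{t+1})$. This gives $\mathcal P_{t+1}$.
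> 5. Form $\hat\Delta_t$ with entries $A'_{ij}-A'_{\ell(i)j}$, and set to zero those smaller than $\tau_t$ in absolute value.
>
> **Output:** $\hat M=\Pi_TY+\sum_{t<T}(\mathbf I-\Pi_{t+1})\hat\Delta_t$, where $Y$ is a fresh copy.

Step 2 follows the facility selection rule of Mettu and Plaxton [2003]. The output is a form of wavelet thresholding on a tree built from the data, as in Gavish et al. [2010].

### 3.1. Estimating the Similarity

Fix $t<T$ and abbreviate $w=w_t$, $w'=w_{t+1}$, $\tau=\tau_t$. Let $A_t=\Pi_tM$, with rows $a_i$, and let $d(i,i')=|a_i-a_{i'}|_\tau$.

**Lemma 3.1.** *W.h.p., for all $i,i'$,*
$$
\tfrac18\big(d(i,i')^2+\varepsilon\big)\le D(i,i')\le8\big(d(i,i')^2+\varepsilon\big).\tag{3}
$$

**Proof.** Write $A'_{ij}-A'_{i'j}=y+\xi$, where $y=a_{ij}-a_{i'j}$ and $\xi$ is centered and $\sigma\sqrt{2/w}$-sub-Gaussian. The function $g(y)=\mathbf E[y+\xi]_\tau$ is nondecreasing and bounded by $\tau$ in absolute value. For $|y|\le\tau/2$, the choice of $C_0$ gives
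$$
|g(y)-y|\le\mathbf E(|\xi|-\tau/2)_+\le\tau/m.
$$
Hence, for every $y$, with $\rho=\min(|y|,\tau)$, we have $\rho/2-\tau/m\le|g(y)|\le2\rho+\tau/m$. It follows that
$$
\rho^2/8-\tau^2/m^2\le g(y)^2\le8\rho^2+2\tau^2/m^2.
$$
The $j$th term in the sum defining $D$ has mean $g(y)^2$. These terms are independent and bounded by $\tau^2$. By Hoeffding's inequality and a union bound, w.h.p. the sum lies in $[d^2/8-\varepsilon,\,8d^2+\varepsilon]$ for every pair. Adding $2\varepsilon$ gives (3). ∎

### 3.2. Bounding the Cost of One Level

Let $\Delta_t$ be the matrix with rows $a_i-a_{\ell(i)}$, and define
$$
E_t=|M-A_t|_{\tau_t},\qquad\Xi=\kappa^2\sqrt L\,(mn^{1/3}+n\sqrt m).
$$

**Lemma 3.2.** *If (3) holds, then Step 4 is feasible, and both $|\Delta_t|_{\tau_t}^2$ and $E_{t+1}^2$ are at most $C(E_t^2+\Xi)$.*

**Proof.** We start with feasibility. The matrix $D$ is symmetric, and (3) gives
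$$
D(i,i'')\le128\,\big(D(i,i')+D(i',i'')\big).
$$
Distinct leaders satisfy $D(\ell,\ell')>256\max(r(\ell),r(\ell'))$. Every row with $D(i,\ell)\le r(\ell)$ is therefore assigned to $\ell$, so each leader receives at least $w'$ rows. Rows in the same cell have identical rows in $D$, hence the same leader. Old cells have size less than $3w\le w'$. We add them to a new cell until its size reaches $w'$, repeat, and attach any remainder to the last completed cell. All resulting sizes lie in $[w',3w')$.

We next bound $\Delta_t$. Every row satisfies $D(i,\ell(i))\le256\,r(i)$. For a non-leader this follows from Step 2. For a leader it follows from $D(i,i)=2\varepsilon$ and $r(i)\ge\varepsilon/8$. Thus $|\Delta_t|_\tau^2\le C\sum_ir(i)$.

Cut the hidden order into intervals with sizes between $2\lceil w'\rceil$ and $4\lceil w'\rceil$. This is possible because $w'\le n^{2/3}$, and $T\ge1$ forces $n\ge27$. For $i$ in such an interval $I$, Markov's inequality, (3) and (1) give
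$$
r(i)\le\frac2{|I|}\sum_{i'\in I}D(i,i')\le\frac C{|I|}\sum_{i'\in I}\Big(|x_i-a_i|_\tau^2+|x_{i'}-a_{i'}|_\tau^2+\tau v(I)+\varepsilon\Big).
$$
Summing over $i$, and using (2) and $\tau w'=\kappa n^{1/3}$, we obtain
$$
|\Delta_t|_\tau^2\le C(E_t^2+\tau w'm+n\varepsilon)\le C(E_t^2+\Xi).
$$

It remains to bound $E_{t+1}$. The matrix $A_t-\Delta_t$ is constant on the new cells, so
$$
A_t-A_{t+1}=(\mathbf I-\Pi_{t+1})\Delta_t.\tag{4}
$$
We claim that $|\Pi_{t+1}\Delta_t|_{\tau_{t+1}}^2\le3|\Delta_t|_\tau^2$. Consider one column within one new cell. Its contribution to the left side is at most $3w'\tau_{t+1}^2=3\kappa^2$. If $\Delta_t$ has an entry of magnitude at least $\tau$ there, this entry is repeated on a whole old cell, which contributes at least $w\tau^2=\kappa^2$ to $|\Delta_t|_\tau^2$. Otherwise no entry is capped, and Jensen's inequality applies. This proves the claim. By (4), $E_{t+1}\le E_t+(1+\sqrt3)|\Delta_t|_\tau$, which completes the proof. ∎

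### 3.3. Bounding the Risk

**Theorem 3.3.** *Algorithm 1 runs in polynomial time and has risk at most $CL^C(mn^{1/3}+n\sqrt m)$ on $\mathcal U$.*

**Proof.** Since $E_0=0$, Lemma 3.2 gives $|\Delta_t|_{\tau_t}^2\le C^{T+1}\Xi\le CL^C\Xi$ for all $t<T$.

W.h.p., the noise in every entry thresholded in Step 5 is at most $\tau_t/2$. Let $y$ be the corresponding entry of $\Delta_t$. If the entry is kept, then $|y|\ge\tau_t/2$ and the error is at most $\tau_t/2$. Otherwise the error is $|y|\le3\tau_t/2$. Hence $\|\hat\Delta_t-\Delta_t\|_F\le\frac32|\Delta_t|_{\tau_t}$.

Similarly, w.h.p. $\|\Pi_T(Y-M)\|_F^2\le nm\tau_T^2\le9\kappa^2mn^{1/3}$. By (4),
$$
M=A_T+\sum_{t<T}(\mathbf I-\Pi_{t+1})\Delta_t,
$$
and the triangle inequality gives the result. ∎

This proof uses unimodality only through (2). It therefore applies to all matrices in $[0,1]^{n\times m}$ whose columns have total variation at most 2 in some common order.

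## 4. Tall Matrices

When $m<n$, the term $n\sqrt m$ caused by comparing individual rows is too large. We now compare columns, and prove the following bound.

**Theorem 4.1.** *There is a polynomial-time estimator with risk at most $CL^C(n+m\sqrt n)$ on $\mathcal U$.*

The estimator maintains a partition of the rows into at most $K=1+\lceil\sqrt n\rceil\lceil L\rceil$ cells, with a center $\mu_S\in[0,1]^m$ for each cell $S$. The current estimate $\hat M$ has row $\mu_S$ throughout $S$. We write $R=M-\hat M$ for the residual, $r_i$ for its rows, and $\Phi=\|R\|_F^2$. We also set
$$
\Lambda=\lceil C_2L^5\rceil,\qquad\Phi_0=C_3\Lambda^{16}\sigma^2(n+m\sqrt n).
$$
For a finite set $\mathcal D$ of unit vectors in $\mathbb R^m$, define
$$
\operatorname{gain}(\mathcal D)=\sum_i\max_{u\in\mathcal D}\langle r_i,u\rangle^2.
$$

### 4.1. Sketch of the Proof

A noisy row can select the best of polynomially many candidates at a polylogarithmic cost. It thus suffices to find a short list of directions with gain $\Phi/L^{O(1)}$, and to iterate.

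- **Step 1.** Show that the residual of any partition has either large singular values within cells, or many disjoint blocks with large means.
- **Step 2.** In the first case, use the leading singular vector of each cell.
- **Step 3.** In the second case, find the blocks from similarities between residual columns.
- **Step 4.** Move the centers along these directions and return to $K$ cells.

### 4.2. Step 1: Structure of the Residual

We need an approximation lemma based on the geometric partition of Birgé [1987]. It is proved in the Appendix.

**Lemma 4.2.** *Let $V$ have at most $n$ rows, and let each of its columns be nonnegative and monotone, in either direction. There is a matrix $V'$ of rank at most $CL$ with $0\le V'\le V$ entrywise and $\|V-V'\|_F^2\le\|V\|_F^2/405$.*

The next result is where unimodality is used in full. It does not assume that the cells are intervals, or that they are related to the hidden order in any way.

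**Proposition 4.3.** *If $\Phi\ge n+\Lambda m$, at least one of the following holds.*

*(i) $\sum_S\|R[S]\|_{\rm op}^2\ge c\Phi/L^2$.*

*(ii) There are powers of two $\beta\in[1,\sqrt n]$ and $t\in[1,m]$, disjoint row sets $I_1,\dots,I_p$, and disjoint column sets $J_1,\dots,J_p$ of size $t$, such that, with $e_k=\mathbf 1_{I_k}/\sqrt{|I_k|}$,*
$$
\langle R_j,e_k\rangle\ge\beta\ \text{ for } j\in J_k,\qquad pt\beta^2\ge\Phi/\Lambda,\qquad\beta^2\ge\Phi/(\Lambda m).
$$

**Proof.** *Decomposing the residual.* Let $\theta_i$ be the smallest number in $\{1,2,4,\dots\}$ with $\|r_i\|\le\theta_i$. Then $\sum_i\theta_i^2\le n+4\Phi\le5\Phi$. Split each cell into at most $L$ *classes* according to the value of $\theta_i$.

Consider a class with value $\theta$ in a cell $S$. Let $a$ and $b$ be its first and last rows in the hidden order, and let $\phi=\min(x_a,x_b)$ coordinatewise. Then
$$
\|\phi-\mu_S\|^2\le\|r_a\|^2+\|r_b\|^2\le2\theta^2,
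$$
so $\|x_i-\phi\|\le3\theta$ throughout the class. Let $w$ be the power of two with $w\le b-a+1<2w$, and let $h_j(w)$ be the $w$th largest entry of the whole column $M_j$. By unimodality, $M_{ij}\ge\phi_j$ for every $i\in[a,b]$, hence $h_j(w)\ge\phi_j$. For $i$ in the class, set
$$
U_{ij}=(M_{ij}-h_j(w))_+,\qquad V_{ij}=\min(M_{ij},h_j(w))-\phi_j,\qquad F_{ij}=\phi_j-\mu_{S,j}.
$$
Doing this for all classes gives $R=U+V+F$. The matrices $U$ and $V$ are nonnegative, and their sum has rows $x_i-\phi$. Therefore
$$
\|U\|_F^2\le45\Phi,\qquad\|V\|_F^2\le45\Phi,\qquad\|F\|_F^2\le10\Phi.
$$

*The low rank part.* The set $\{i:M_{ij}\ge h_j(w)\}$ is an interval of length at least $w$. The sequence $\min(M_{ij},h_j(w))$ is nondecreasing up to the right end of this interval, and nonincreasing from its left end. It is thus monotone on every interval of length at most $w$.

Split $[a,b]$ into at most two such intervals, and apply Lemma 4.2 to the rows of the class in each. Over all classes, this gives a matrix $V'$ with $\|V-V'\|_F^2\le\Phi/9$. The matrix $X=V'+F$ has rank at most $CL^2$ on each cell, and $\|X\|_F\le10\sqrt\Phi$. Since $\langle R,V-V'\rangle\le\Phi/3$, either $\langle R,X\rangle\ge\Phi/3$ or $\langle R,U\rangle\ge\Phi/3$. In the first case,
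$$
\frac\Phi3\le CL\sum_S\|R[S]\|_{\rm op}\|X[S]\|_F\le CL\sqrt\Phi\,\Big(\sum_S\|R[S]\|_{\rm op}^2\Big)^{1/2},
$$
which is (i).

*The peaks.* Suppose now that $\langle R,U\rangle\ge\Phi/3$. The key point is that the threshold $h_j(w)$ depends on the class only through $w$, which takes at most $L$ values. Sort the rows by $w$, breaking ties by the hidden order. In this new order, each level set $\{i:U_{ij}>y\}$ with $y\ge0$ is a disjoint union of at most $L$ intervals.

Call $I\subseteq\{1,\dots,n\}$ *dyadic* if it has the form $\{k2^l+1,\dots,(k+1)2^l\}$ in the new order, and let
$$
\gamma_j=\max_{I\text{ dyadic}}\frac{\langle R_j,\mathbf 1_I\rangle_+}{\sqrt{|I|}}\le\sqrt n.
$$
An interval of length $l$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt l$. Let $N_j(y)$ be the size of the level set above, and let $u_1\ge\dots\ge u_n$ be the entries of $U_j$. Integrating over levels and applying Cauchy–Schwarz twice,
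$$
\langle R_j,U_j\rangle\le7\gamma_j\sqrt L\int_0^\infty\!\sqrt{N_j(y)}\,dy=7\gamma_j\sqrt L\sum_ku_k(\sqrt k-\sqrt{k-1})\le7L\gamma_j\|U_j\|.
$$
Summing over $j$ gives $\sum_j\gamma_j^2\ge c\Phi/L^2$.

Attach each column to an interval attaining $\gamma_j$. Discard the columns with $\gamma_j^2<4\Phi/(\Lambda m)$, which removes at most half of the sum, and round the remaining $\gamma_j$ down to powers of two. Among at most $L^2$ choices, keep the interval length and the rounded value $\beta$ that contribute most. The retained intervals have equal length, so they are disjoint. Finally, round the number of columns attached to each interval down to a power of two, and keep the best of at most $L$ values $t$. We obtain $pt\beta^2\ge c\Phi/L^5$, which gives (ii) for $C_2$ large. ∎

### 4.3. Step 2: Spectral Directions

Take a fresh copy $Y=M+Z$, and let $u_S$ be a leading right singular vector of $(Y-\hat M)[S]$. Local spectral steps also appear in the monotone setting [Pilliat et al., 2023].

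**Lemma 4.4.** *If $\Phi\ge\Phi_0$ and (i) holds, then w.h.p. the vectors $u_S$ have gain at least $c\Phi/L^2$.*

**Proof.** We have $\|R[S]u_S\|\ge\|R[S]\|_{\rm op}-2\|Z[S]\|_{\rm op}$. W.h.p., $\|Z[S]\|_{\rm op}^2\le C\sigma^2(|S|+m+L)$ for all cells (see the Appendix). The gain is therefore at least
$$
\tfrac12\sum_S\|R[S]\|_{\rm op}^2-C\sigma^2\big(n+K(m+L)\big).
$$
Since $K(m+L)\le CL^2m\sqrt n$ and $\Phi\ge\Phi_0$, the subtracted term is at most half of the first. ∎

### 4.4. Step 3: Directions from Column Similarities

In case (ii), the columns in $J_k$ all correlate with $e_k$, so one of them is similar to many others. Bhaskara and Tai [2019] use this principle in dictionary learning. Our difficulty is that this column may also be similar to far more columns outside $J_k$, for unrelated reasons. We remove this interference by subtracting the mean of every large group of similar columns. The groups are so much larger than $J_k$ that the correlation with $e_k$ survives.

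Given $\beta$ and $t$, set
$$
\Gamma=16\Lambda,\qquad H=432\,\Gamma^2,\qquad s=8\Lambda H^2t,\qquad\delta=\frac t{384\,\Gamma s}.
$$
Note that $\delta$ is of order $\Lambda^{-6}$, and $\delta\le1/60$.

> **Algorithm 2.** Start with the $m\times m$ matrix $Q=\mathbf I$ and perform $H$ passes:
>
> 1. From fresh copies, compute the similarity $\hat G=Q^T(Y'-\hat M)^T(Y''-\hat M)Q$.
> 2. Call column $j$ *active* if $\hat G_{jj}\le2\Gamma\beta^2$. For active $j$, let $N(j)$ be the set of active $j'$ with $\hat G_{jj'}\ge\beta^2/10$.
> 3. Begin with all columns unmarked. While some $N(j)$ contains $s$ unmarked columns, mark $s$ of them and call this set a *pack*.
> 4. For each active $j$, let $W$ be the unmarked part of $N(j)$. For each $j'\in W$, let $g$ be row $j'$ of $\hat G$ with the entries outside $W$ set to zero. Output $Qg/\|Qg\|$ if $Qg\ne0$.
> 5. Replace $Q$ by $Q(\mathbf I-P)$, where $P=\sum_{\text{packs }O}\mathbf 1_O\mathbf 1_O^T/s$.

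**Proposition 4.5.** *If $\Phi\ge\Phi_0$ and (ii) holds with parameters $\beta,t$, then w.h.p. the output of Algorithm 2 has gain at least $c\Phi/\Lambda^{16}$.*

**Proof.** Within a pass, write $B=RQ$ and $G=B^TB$. Packs are disjoint, so $Q$ is a product of orthogonal projections. Hence $\|Q\|_{\rm op}\le1$ and $\|B\|_F^2\le\Phi$.

*Accuracy of the similarity.* We have $\hat G=(B+Z'Q)^T(B+Z''Q)$. Since $\|Q_j\|\le1$, the vectors $Z'Q_j$ and $Z''Q_{j'}$ each have independent $\sigma$-sub-Gaussian coordinates. W.h.p. $\|Z'Q_j\|\le C\sigma\sqrt{nL}$. Conditioning on $Z'$ for the product of the two noise terms, we get w.h.p., for all $j,j'$,
$$
\begin{aligned}
|\hat G_{jj'}-G_{jj'}|&\le C\sigma\sqrt L\,(\|B_j\|+\|B_{j'}\|)+C\sigma^2L\sqrt n\\
&\le\frac\delta{7\Gamma}\big(\|B_j\|^2+\|B_{j'}\|^2+\beta^2\big).
\end{aligned}
$$
The second inequality requires $\beta^2\ge C(\Gamma/\delta)^2\sigma^2L\sqrt n$. This holds because $\beta^2\ge\Phi_0/(\Lambda m)\ge C_3\Lambda^{15}\sigma^2\sqrt n$.

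It follows that every column with $\|B_j\|^2\le\Gamma\beta^2$ is active. Moreover, all active $j,j'$ satisfy
$$
\|B_j\|^2\le3\Gamma\beta^2,\qquad|\hat G_{jj'}-G_{jj'}|\le\delta\beta^2.\tag{5}
$$

*The blocks survive.* The $e_k$ are orthonormal, so $\sum_k\|R^Te_k\|^2\le\Phi\le\Lambda pt\beta^2$. At least $p/2$ indices therefore satisfy $\|R^Te_k\|^2\le2\Lambda t\beta^2$. Fix one of them. Step 5 replaces $B^Te_k$ by $(\mathbf I-P)B^Te_k$. This changes each coordinate by at most $\|B^Te_k\|/\sqrt s\le\|R^Te_k\|/\sqrt s\le\beta/(2H)$. In every pass we thus have
$$
\langle B_j,e_k\rangle\ge\beta/2\qquad\text{for all }j\in J_k.\tag{6}
$$

*Some pass marks few columns.* If $O\subseteq N(j)$ is a pack, (5) gives $\langle B_j,B\mathbf 1_O\rangle\ge s\beta^2/12$, hence
$$
\|B\mathbf 1_O\|^2/s\ge s\beta^2/(432\,\Gamma).
$$
Step 5 therefore lowers $\|B\|_F^2$ by at least $\beta^2/(432\,\Gamma)$ per marked column. Among the $H$ passes, one marks at most $\Phi/(\Gamma\beta^2)\le pt/16$ columns. We fix this pass.

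At most $\Phi/(\Gamma\beta^2)\le pt/16$ columns are inactive. So at most $p/4$ of the sets $J_k$ have more than half of their columns marked or inactive. This leaves at least $p/4$ indices $k$ for which (6) holds and the set $J$ of active, unmarked columns of $J_k$ has size at least $t/2$. Fix such a $k$.

*Finding a small neighborhood.* By (6),
$$
\sum_{j,j'\in J}G_{jj'}=\|B\mathbf 1_J\|^2\ge\langle e_k,B\mathbf 1_J\rangle^2\ge|J|^2\beta^2/4.
$$
Some $j\in J$ thus has $\sum_{j'\in J}G_{jj'}\ge|J|\beta^2/4$. Each term is at most $3\Gamma\beta^2$, so at least $|J|/(24\Gamma)\ge t/(48\Gamma)$ terms are at least $\beta^2/8$. By (5), the corresponding columns belong to the unmarked part $W$ of $N(j)$. Since Step 3 has terminated, $|W|<s$. Let $z$ be $B^Te_k$ with the entries outside $W$ set to zero. By (6),
$$
\|z\|^2\ge\frac{t\beta^2}{192\,\Gamma}=2\delta s\beta^2.\tag{7}
$$

*Extracting a direction.* We have $z^TGz\ge\langle e_k,Bz\rangle^2=\|z\|^4$ and $\|z\|_1\le\sqrt s\,\|z\|$. By (5) and (7), $z^T\hat Gz\ge\|z\|^4/2$. One of the vectors $g$ formed from $W$ in Step 4 therefore satisfies
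$$
|\langle g,z\rangle|\ge\frac{\|z\|^3}{2\sqrt s}.
$$
Also $\|Qg\|\le\|g\|\le4\Gamma\beta^2\sqrt s$, and $\langle R^Te_k,Qg\rangle=\langle z,g\rangle\neq0$. For the output $u=Qg/\|Qg\|$, Cauchy–Schwarz and (7) give
$$
\sum_{i\in I_k}\langle r_i,u\rangle^2\ge\langle R^Te_k,u\rangle^2\ge\frac{\|z\|^6}{64\,\Gamma^2\beta^4s^2}\ge\frac{\delta^2\|z\|^2}{16\,\Gamma^2}\ge\frac{c\,t\beta^2}{\Lambda^{15}}.
$$
Summing over at least $p/4$ disjoint sets $I_k$, and using $pt\beta^2\ge\Phi/\Lambda$, completes the proof. ∎

### 4.5. Step 4: Regrouping the Rows

The gain in one round is a small fraction of $\Phi$, so we must return to $K$ cells while losing a factor very close to one. For a set $\mathcal C\subset[0,1]^m$ of candidate centers, let
$$
\operatorname{cost}(\mathcal C)=\sum_i\min_{\mu\in\mathcal C}\|x_i-\mu\|^2.
$$

**Lemma 4.6.** *Let $|\mathcal C|\le(nm)^C$ and $0<\eta\le1/5$. From one fresh copy, we can choose at most $K$ centers in $\mathcal C$ and assign the rows to them in polynomial time, so that w.h.p. the new squared error is at most*
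$$
(1+4\eta)\operatorname{cost}(\mathcal C)+C\sigma^2L(n+m\sqrt n)/\eta.
$$

**Proof.** We first show that a good small subset exists. Let $k=\lceil\sqrt n\rceil$, and cut the hidden order into at most $k$ intervals of length at most $k$. In each interval $I$, take the row closest to $\mathcal C$ and keep its nearest candidate. By (1), every $i\in I$ is within $\sqrt{v(I)}+\operatorname{dist}(x_i,\mathcal C)$ of this candidate. By (2), the resulting set $\mathcal C^*$ has at most $k$ elements and satisfies
$$
\operatorname{cost}(\mathcal C^*)\le(1+\eta)\operatorname{cost}(\mathcal C)+4mk/\eta.\tag{8}
$$

Let $y_i$ be the rows of the copy, and define
$$
f_i(\mu)=\|y_i-\mu\|^2-\|y_i-x_i\|^2=\|x_i-\mu\|^2+2\langle y_i-x_i,x_i-\mu\rangle.
$$
With $\nu=C\sigma^2L/\eta$, w.h.p. we have for all $i$ and all $\mu\in\mathcal C$
$$
\big|f_i(\mu)-\|x_i-\mu\|^2\big|\le C\sigma\sqrt L\,\|x_i-\mu\|\le\eta\|x_i-\mu\|^2+\nu.\tag{9}
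$$

The function $f(\mathcal B)=\sum_i\min_{\mu\in\mathcal B}f_i(\mu)$ is observable up to an additive constant. We minimize it greedily, as in Nemhauser et al. [1978]. Start from any one candidate, and $k\lceil L\rceil$ times add the candidate that lowers $f$ most. Comparing row by row shows that
$$
\sum_{\mu\in\mathcal C^*}\big(f(\mathcal B)-f(\mathcal B\cup\{\mu\})\big)\ge f(\mathcal B)-f(\mathcal C^*).
$$
Each addition thus multiplies $(f(\mathcal B)-f(\mathcal C^*))_+$ by at most $1-1/k$. By (9), this quantity starts below $2nm+2n\nu$, so it ends below $1+\nu$.

Assign each row to the center in $\mathcal B$ nearest to $y_i$. By (9), the new error $\Phi'$ satisfies
$$
(1-\eta)\Phi'-n\nu\le f(\mathcal B)\le(1+\eta)\operatorname{cost}(\mathcal C^*)+n\nu+1+\nu.
$$
We conclude with (8) and $(1+\eta)^2/(1-\eta)\le1+4\eta$. ∎

**Proof of Theorem 4.1.** Start with a single cell and center $0$, so that $\Phi\le nm$. In each round, let $\mathcal D$ contain the vectors $u_S$ and the outputs of Algorithm 2 for all of the at most $L^2$ pairs $(\beta,t)$. By Proposition 4.3, Lemma 4.4 and Proposition 4.5, there is $\gamma=c/\Lambda^{16}\le1$ such that w.h.p.
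$$
\Phi\ge\Phi_0\quad\Longrightarrow\quad\operatorname{gain}(\mathcal D)\ge\gamma\Phi.
$$

Let $\mathcal C$ consist of the vectors $\mu_S+au$, clipped to $[0,1]^m$, where $S$ is a cell, $u\in\mathcal D$, and $a$ is an integer with $|a|\le\sqrt m+1$. This set has polynomial size. Clipping can only reduce distances to the rows of $M$. Taking $a$ nearest to $\langle r_i,u\rangle$ thus gives
$$
\operatorname{cost}(\mathcal C)\le\Phi-\operatorname{gain}(\mathcal D)+n/4,
$$
while $a=0$ gives $\operatorname{cost}(\mathcal C)\le\Phi$. Whether or not $\Phi\ge\Phi_0$, we therefore have $\operatorname{cost}(\mathcal C)\le(1-\gamma)\Phi+\Phi_0$.

We end the round by applying Lemma 4.6 with $\eta=\gamma/8$. The new error satisfies
$$
\Phi'\le(1-\gamma/2)\Phi+CL\Phi_0.
$$
After $\lceil2L/\gamma\rceil$ rounds, $\Phi\le1+CL\Phi_0/\gamma$. Each round takes polynomial time and uses at most $2L^2H+2$ copies. The total number of copies is $L^{O(1)}$ and does not depend on $\sigma$, so Lemma 2.4 gives the stated bound. ∎

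## 5. Lower Bounds

We now prove Theorem 2.3.

### 5.1. Statistical Bound

This rate is due to Flammarion et al. [2019], and we check it for entries in $[0,1]$. Any vector in $\{0,1\}^n$ can be the first column of a matrix in $\mathcal U$ whose other columns vanish. Next, let $k=\lfloor n^{1/3}\rfloor$ and form $k$ blocks of $k^2$ rows. Give column $j$ the value $(l-1+\omega_{lj})/k$ on block $l$, where $\omega_{lj}\in\{0,1\}$, and the value 1 on the remaining rows. These columns are nondecreasing.

The two families are indexed by $n$ and $km$ bits respectively. In each family the bits act on disjoint entries, and flipping one moves the matrix by exactly 1 in Frobenius norm. Under the uniform prior, each bit contributes the same positive constant to the Bayes risk. This gives the bound $c(n+mn^{1/3})$.

### 5.2. Computational Bound

We use the planted clique conjecture in the following form. *For every $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\delta}\rceil$ random vertices, with both error probabilities tending to zero.*

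The reduction turns edges into Gaussian variables, as in Ma and Wu [2015] and Brennan et al. [2018]. It then hides the clique among blocks that we plant ourselves, in the spirit of Juels and Peinado [2000]. For $m=n$, the exponent agrees with the low-degree bound of Even et al. [2025].

By Section 5.1, we may assume $1/2<\alpha<4/3$, in which case $\psi\le Cnm/\sqrt{\max(n,m)}$. Suppose an efficient estimator has risk $O(n^{-\epsilon}\psi)$. Given a graph on $N$ vertices, take the largest $n$ with $n+m\le N/\log N$. Fix a positive rational $\delta$ smaller than both $\epsilon/2$ and $\min(\alpha,1/\alpha)-1/2$, and set
$$
\rho=\lceil N^{1/2-\delta}\rceil/N,\qquad h=\log N,\qquad\lambda=1/(2h).
$$
Since $\max(n,m)=N^{1-o(1)}$, the product $\rho\min(n,m)$ grows as a positive power of $N$, and the assumed risk is $o(\lambda^2\rho nm)$.

*Building the matrix.* Choose $n+m$ distinct vertices at random to index the rows and columns. In the planted case, their clique indicators are within total variation $4(n+m)/N=o(1)$ of independent Bernoulli($\rho$) variables [Diaconis and Freedman, 1980, Theorem 4].

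Let $\varphi$ be the standard normal density. On $[-h,h]$ we have $\varphi(y-\lambda)\le2\varphi(y)$. Replace each row-column edge by a draw from the density proportional to $\varphi(y-\lambda)$ on this interval. Replace each non-edge by a draw from the density proportional to $2\varphi(y)-\varphi(y-\lambda)$ on it. Up to total variation $O(e^{-h^2/4})=o(1/(nm))$ per entry, a clique edge becomes $N(\lambda,1)$ and a fair bit becomes $N(0,1)$.

Let $k=\lfloor1/\rho\rfloor$ and $p=\rho/(1+(k-1)\rho)\in[\rho/2,\rho]$. Independently give each row and each column one of the labels $2,\dots,k$, with probability $p$ each, or no label. Redraw every entry whose row or column is labeled, from $N(\lambda,1)$ if both carry the same label and from $N(0,1)$ otherwise.

For the analysis, give label 1 to the unlabeled clique vertices and label 0 to the other unlabeled vertices. Label 1 has probability $(1-(k-1)p)\rho=p$. In the planted case, up to total variation $o(1)$, we have thus produced $M+Z$ with independent labels, where $M_{ij}=\lambda$ if $i$ and $j$ share a nonzero label and $M_{ij}=0$ otherwise. Sorting the rows by label shows that $M\in\mathcal U$.

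*The test.* Run the estimator and form the vertex sets $\hat J_i=\{j:\hat M_{ij}>\lambda/2\}$. Declare a planted clique if one of them has size at least $pm/4$ and edge density at least $3/4$ in the original graph.

In $G(N,1/2)$, a set of size $l$ has such a density with probability at most $\exp(-\binom l2/8)$. Since $pm$ grows as a power of $N$, a union bound over all sets shows that the test errs with probability $o(1)$.

In the planted case, permuting the nonzero labels preserves their law and leaves $M$ unchanged. The rows with label 1 therefore carry at most a fraction $1/k$ of the risk, which is $o(\lambda^2p^2nm)$. With probability $1-o(1)$, there are at least $pn/2$ such rows, and the set $J$ of columns with label 1 has size at least $pm/2$. By Markov's inequality, with probability $1-o(1)$ one of these rows $i$ has squared error $o(\lambda^2|J|)$. Then $|\hat J_i\,\triangle\,J|=o(|J|)$. As $J$ is a clique, the test succeeds. This contradicts the conjecture and proves Theorem 2.3. ∎

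## 6. Conclusion

Similarities between rows and between columns, recomputed as the estimate improves, denoise permuted unimodal matrices at the rate $n+mn^{1/3}+\min(m\sqrt n,n\sqrt m)$ in polynomial time. This rate is minimax optimal up to logarithms when $m\le n^{1/2}$ or $m\ge n^{4/3}$. In between, its exponent is optimal among efficient estimators under the planted clique conjecture.

Several questions remain. We do not know whether the same rate can be reached efficiently by an estimator lying in $\mathcal U$, which would also provide an ordering. The sharp dependence on the noise level and on the sampling rate is open as well. Finally, an analysis that avoids independent copies could extend the result to one binary observation per entry, and might lead to a practical version of the second algorithm.

## 7. Appendix

### 7.1. Standard Inequalities

A centered variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbf Ee^{y\xi}\le e^{y^2\sigma^2/2}$ for all $y$. If $\xi_1,\xi_2,\dots$ are independent variables of this kind, then for $y\ge0$
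$$
\mathbf P\Big(\big|\textstyle\sum_ia_i\xi_i\big|>y\sigma\|a\|\Big)\le2e^{-y^2/2}.
$$
An $a\times b$ matrix with independent entries of this kind has operator norm at most $C\sigma(\sqrt a+\sqrt b+y)$ with probability at least $1-2e^{-y^2}$ [Vershynin, 2018, Theorem 4.4.5].

### 7.2. Proof of Lemma 2.4

In the Gaussian model, draw independent standard Gaussian matrices $W^{(1)},\dots,W^{(q)}$, with average $\bar W$. For each $r$, add $\sqrt q\,(W^{(r)}-\bar W)$ to the observation. The resulting noise variables are jointly Gaussian and uncorrelated, with variance $q$.

In the sampling model, send each observation to one of $q$ batches uniformly at random. By Poisson thinning, the batches are independent and identically distributed. A batch contains an observation of a given entry with probability $\pi=1-e^{-1/q}\ge1/(2q)$. Define the entry of the copy as the first such observation divided by $\pi$, or as zero if there is none. It has mean $M_{ij}$, and its absolute value is at most $2q$ times that of one observation. Its error is therefore $Cq$-sub-Gaussian. ∎

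### 7.3. Proof of Lemma 4.2

Let $\eta=1/405$. Starting from $a=1$, partition the row indices into consecutive intervals $[a,\lfloor(1+\eta)a\rfloor]$, truncating the last one. There are at most $CL$ intervals. For a nonnegative nonincreasing column $f$, let $g$ be constant on each interval and equal to $f$ at its right endpoint. Then $0\le g\le f$.

Each level set $\{f^2>y\}$ is an initial segment $[1,k]$, and $\{g^2>y\}$ is the union of the intervals contained in it. If the two sets differ, then $a\le k<b$ for some interval $[a,b]$ of the partition, and they differ by $k-a+1\le b-a\le\eta k$ points. Integrating over $y\ge0$ gives
$$
\|f-g\|^2\le\|f\|^2-\|g\|^2\le\eta\|f\|^2.
$$
For nondecreasing columns we use the reversed partition. All approximating columns then lie in a common space of dimension at most $CL$. ∎
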